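# Learning Mixtures of High-dimensional Simplices in Noisy Regimes in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that a mixture of any fixed number of simplices can be learned from noisy samples in polynomial time. Each sample is uniform on one of $m$ unknown simplices in $\mathbb R^K$ and is then perturbed by Gaussian noise of unknown variance. Our algorithm returns a mixture of at most $m$ simplices within total variation distance $\varepsilon$ of the *noiseless* mixture. It uses $(K\kappa/\varepsilon)^{C_m}$ samples and time, where $\kappa$ bounds the size of the support, the inverse inradii and the noise level. No separation, general position or minimum weight is assumed. The key fact is that moments of an order depending only on $m$ determine the mixture, with polynomial stability in the dimension. We also show that $\Omega_m\big((K/(\varepsilon^2\,\mathrm{SNR}^2))^{2m-1}\big)$ samples are necessary, so the exponent must grow with $m$. The proofs rest on differential operators that annihilate the mixture and whose symbols reveal its faces.

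## 1. Introduction

Unmixing problems in remote sensing and bioinformatics treat each observation as a random convex combination of unknown prototypes, so that the data fill a simplex. One simplex describes one homogeneous population. An image with several kinds of terrain fills several simplices (Zare & Gader, 2010), which may overlap or share prototypes. We therefore study the model
$$
y_i=V_{j_i}\phi_i+z_i,\qquad i=1,\dots,n .
$$
Here $V_1,\dots,V_m$ are the vertex matrices of $m$ simplices in $\mathbb R^K$, the hidden label $j_i$ equals $j$ with probability $w_j$, the vector $\phi_i$ is uniform Dirichlet, and $z_i\sim\mathcal N(0,\sigma^2I)$ with $\sigma$ unknown. Can the noiseless distribution be recovered with polynomial resources?

For $m=1$, Saberi et al. (2023) state a sample bound of $\tilde O(K^2/\varepsilon^2)\,e^{O(K/\mathrm{SNR}^2)}$ for an exponential-time estimator, where SNR is the signal-to-noise ratio. They ask for efficient algorithms and propose extending recovery from noise to wider families. For $m\ge2$ we know of no polynomial-time algorithm even without noise, and of no polynomial sample bound at constant SNR.

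Mixtures raise three new difficulties:

- Overlapping components cannot be clustered.
- The components are not identifiable. A square, for example, has two triangulations, and neither diagonal leaves a trace in the density.
- The projection of a simplex onto a line still has $K+1$ parameters, so the dimension reduction used for Gaussian mixtures is unavailable.

In this work we answer the question positively for every fixed $m$ and every inverse-polynomial SNR (Theorem 3.6). The result covers, in particular, nonconvex polyhedra that can be cut into $m$ well-conditioned simplices. For components in general position, the algorithm also recovers all vertices and weights (Corollary 3.7). The exponent $C_m$ comes from a compactness argument and is not computed. Theorem 3.9 shows that it is at least $4m-2$.

The proof has four steps. 1) From low-order moments we compute differential operators that annihilate the mixture. 2) Their symbols yield a list of facets and a test for faces. 3) We assemble one simplex from the list, including its cancelled facets, subtract it, and repeat. 4) We show that any mixture matching the noisy moments is close to the true one before noise.

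### 1.1. Related Works

Earlier work concerns either a single polytope or mixtures of other families.

For one noiseless simplex, Najafi et al. (2021) prove that $\tilde O(K^2/\varepsilon)$ samples suffice. Anderson et al. (2013) give a polynomial-time algorithm, and we use their lifting to exponential variables. Saberi et al. (2025) and Li et al. (2026) give further bounds under noise. Third-moment methods (Anandkumar et al., 2012) adapt to one noisy simplex, so our contribution is the case $m\ge2$.

General polytopes can be reconstructed from moments whose order grows with the number of vertices (Gravin et al., 2012). Here that order would grow with $K$. Finding boundaries or annihilating operators by linear algebra on moments goes back to Lasserre & Putinar (2015) and Bréhard et al. (2019). Our Lemma 3.1 is a quantitative, finite-moment version of the classical fact that symbols of annihilators vanish on the wave front set (Hörmander, 1983).

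Moitra & Valiant (2010) and Belkin & Sinha (2010) established the polynomial learnability of mixtures of a fixed number of Gaussians. Our theorem is the counterpart for simplices. The general theorem of Belkin and Sinha covers simplices, but with an exponent that depends on $K$. Chakraborty & Nguyen (2026) study the statistics of noisy mixtures supported on low-dimensional affine spaces.

We borrow three further ideas. Liu & Moitra (2021) eliminate Gaussian components with differential operators. Karnin & Shpilka (2009) use a gap argument to group the terms of a depth-3 circuit. Our lower bound uses moment matching, as in Heinrich & Kahn (2018).

Section 2 fixes notation, Section 3 presents the algorithm and the results, and Section 4 concludes. Proofs are in the appendices. Appendix C is self-contained, Appendix B uses C, and Appendix A uses both.

## 2. Notation and Definitions

Let $f_{\mathcal S}$ be the uniform density on a simplex $\mathcal S$, and let $G_\sigma=\mathcal N(0,\sigma^2I)$.

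**Definition 2.1 (Mixtures of simplices).** For $\kappa\ge1$, the class $\mathbb M_{K,m}(\kappa)$ consists of the mixtures $f=\sum_{j=1}^m w_jf_{\mathcal S_j}$ in which each $\mathcal S_j\subset\mathbb R^K$ lies in the centered ball of radius $\kappa$ and contains a ball of radius $1/\kappa$.

A unit-volume simplex that is $(\underline\theta,\bar\theta)$-isoperimetric in the sense of Saberi et al. has diameter at most $\underline\theta K$ and inradius at least $1/(2\bar\theta)$. Their shape condition is thus of the same kind.

**Lifting.** Put $d=K+1$ and identify $\mathbb R^K$ with $\{x_d=1\}\subset\mathbb R^d$. For a linearly independent subset $B$ of this hyperplane, let $\mu_B$ be the law of $\sum_{v\in B}E_vv$, with independent standard exponentials $E_v$.

If $X\sim f$ and $T\sim\mathrm{Gamma}(d)$ are independent, then $T\cdot(X,1)$ has law $\tilde f=\sum_jw_j\mu_{B_j}$, where $B_j$ is the vertex set of $\mathcal S_j$. This lifting preserves total variation (TV) distance, and the moments of $\tilde f$ are explicit multiples of those of $f$. The operators $D_v=\partial_v+v_d$ commute, are linear in $v$, and satisfy
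$$
D_v\mu_B=\mu_{B\setminus\{v\}}\qquad(v\in B). \tag{1}
$$
An operator of *type* $(a,k)$ is $P=\sum_{|\alpha|\le a}p_\alpha(x)D^\alpha$ with polynomials $p_\alpha$ of degree at most $k$. Its *symbol* is $\pi_P(x,\xi)=\sum_{|\alpha|=a}p_\alpha(x)\xi^\alpha$. A vector $\ell$ also denotes the function $\langle\ell,x\rangle$.

**Polynomial scales.** We prove our bounds by contradiction, from a sequence of counterexamples, using the asymptotic numbers of Robinson (1973). All objects are sequences, including $K$, indices, and a parameter $M\ge\max(2,K)$. Objects called *fixed* are constant. The number of components, degrees, orders and codimensions are always fixed. A statement holds if it holds on a set in a given nonprincipal ultrafilter. A number $x$ is

- *moderate* if $|x|\le M^C$ for some fixed $C$;
- *negligible*, written $x\approx0$, if $|x|\le M^{-C}$ for every fixed $C$;
- *noticeable* if it is not negligible, in which case $1/x$ is moderate.

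We apply these words to measures through their TV norm, and to vectors, polynomials and operators through the Euclidean norm of their coefficients. Subspaces are compared through their orthogonal projections. At fixed degree the usual norms on polynomials agree up to moderate factors, and a product of two noticeable polynomials is noticeable.

We often use the *worst-index principle*: if $I$ is a sequence of finite sets and $x_i\approx0$ for every $i\in I$, then $\max_{i\in I}|x_i|\approx0$, because the maximizer is itself an index. If $|I|$ is moderate, the sum is negligible too. Likewise, a minimum of noticeable numbers is noticeable.

**Definition 2.2 (Frames and chains).** A *frame* of a subspace $V\subset\mathbb R^d$ is a basis $B=(v_i)$ of $V$ inside $\{x_d=1\}$ whose vectors and dual vectors $\ell_i\in V$ are moderate. A *chain* of length $s$ on $V$ is a sum $h=\sum_{j=1}^sc_j\mu_{B_j}$, with frames $B_j$ of $V$ and moderate real coefficients.

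**Definition 2.3 (Faces and jumps).** A subspace $L\subset V$ of codimension $r\ge1$ is a *face* of $B$ if all but $r$ vertices of $B$ are negligibly close to $L$. For $r=1$ it is a *facet*.

Since frames are moderately conditioned, the other $r$ vertices are then at noticeable distance from $L$, and their dual vectors span $L^\perp\subset V$ up to negligible error. We *snap* $B$ to $L$ by projecting the close vertices onto $L$ and rescaling them to $x_d=1$. This negligible change gives $B=F\sqcup A$, where $F$ is a frame of $L$ and $|A|=r$.

For moderate $\xi\in L^\perp$, the *jump* of $h$ is the following chain on $L$:
$$
J_{L,\xi}h=\sum_{j:\ L\text{ is a face of }B_j}\frac{c_j\,\mu_{F_j}}{\prod_{v\in A_j}\langle\xi,v\rangle}.
$$
It is defined when all denominators are noticeable. We call $L$ *visible* if $L^\perp$ has a moderate basis $\xi_1,\dots,\xi_r$, with moderate dual basis, such that the jump is defined and noticeable at $\xi=\sum t_i\xi_i$ for all fixed $t_i>0$.

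For a hyperplane $H$ we take a unit normal $\xi$ and write $J_Hh$. Thus $H$ is visible exactly when $J_Hh$ is noticeable.

### 2.1. Problem Definition

The learner receives $m$, $\kappa$, numbers $\varepsilon,\delta\in(0,1/2)$, and i.i.d. samples from $f*G_\sigma$, where $f\in\mathbb M_{K,m}(\kappa)$ and $\sigma\in[0,\kappa]$ are unknown. It must return a mixture $\hat f$ of at most $m$ simplices such that $\mathrm{TV}(\hat f,f)\le\varepsilon$ with probability at least $1-\delta$. Time is counted in arithmetic operations.

## 3. Efficient Learning of Noisy Mixtures of Simplices

We first outline the argument.

(*Annihilating operators*): Linear algebra on moments finds operators that nearly annihilate $\tilde f$.

(*Listing the facets*): Each visible facet meets a random plane, and there the symbols of these operators determine its normal.

(*Assembling a simplex*): A face test groups almost all facets of one component. The remaining facets are short linear combinations of listed ones.

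(*Density selection*): We subtract that component, repeat, and keep the candidate whose moments fit best.

(*Denoising*): A good fit forces closeness in TV before noise.

To *guess* means to try all possibilities. Real numbers are guessed from the grid $\eta\mathbb Z\cap[-1/\eta,1/\eta]$, and numerical subproblems are solved to accuracy $\eta$.

In Lemmas 3.2–3.4, $\eta$ is negligible and $h=\sum_{j\le s}w_j\mu_{B_j}$ is a chain on $\mathbb R^d$ with $1\le s\le m$ and positive noticeable weights. Its moments up to a sufficiently large fixed order are known with negligible error.

### 3.1. Annihilating Operators

Repeat frames if necessary so that there are $m$ of them. For any choice $\mathbf i$ of a vertex $v_{j,i_j}$ from each frame, put
$$
P_{\mathbf i}=\prod_{j=1}^m\ell_{j,i_j}^{\,m}\ \prod_{j=1}^mD_{v_{j,i_j}}.
$$
By (1), the second product turns $\mu_{B_j}$ into a derivative of order at most $m-1$ of a measure on $\{\ell_{j,i_j}=0\}$. Hence $P_{\mathbf i}h=0$. The type $(m,m^2)$ of this operator does not depend on $K$.

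**Lemma 3.1 (Symbols vanish on visible faces).** *For fixed $s,a,k,r$ there is a fixed $N'$ with the following property. Let $h$ be any chain of length at most $s$, and let $P$ be a moderate operator of type $(a,k)$. If the moments of $Ph$ up to order $N'$ are negligible, then $\pi_P$ is negligible on $L\times L^\perp$ for every visible $L$ of codimension at most $r$.*

Take $N'$ for $(s,a,k,r)=(m,m,m^2,m)$. On operators of type $(m,m^2)$, form the linear map that sends $P$ to the estimated moments of $Ph$ up to order $N'$. Let $\mathcal A$ be the span of the right singular vectors with the smallest singular values, guessing how many to take. Define
$$
\tau(L)^2=\sum_P\big\|\pi_P|_{L\times L^\perp}\big\|^2,
$$
where $P$ runs over an orthonormal basis of $\mathcal A$.

**Lemma 3.2 (Face test).** *For one of the guesses, every $P_{\mathbf i}$ is negligibly close to $\mathcal A$, and every $L$ of codimension between $1$ and $m$ satisfies*
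$$
L\text{ is visible}\ \Longrightarrow\ \tau(L)\approx0\ \Longrightarrow\ L\text{ is a face of some }B_j .
$$

We use this guess from now on.

### 3.2. Listing The Facets

Draw independent standard Gaussian vectors $g_0,g_1\in\mathbb R^d$. Call them *good* if their norms are at most $100d$ and all unit facet normals $\xi,\xi'$ of the true components satisfy
$$
|\langle\xi,g_0\rangle\langle\xi',g_1\rangle-\langle\xi,g_1\rangle\langle\xi',g_0\rangle|\ \ge\ \frac{\|\xi\wedge\xi'\|}{100m^2d^2}. \tag{2}
$$
A $2\times2$ standard Gaussian determinant has density $e^{-|t|}/2$. By a union bound, the pair is good with probability at least $0.9$.

A *pseudo-expectation* is a linear functional $\mathsf E$ on polynomials in $\xi$ of degree at most $2m$ that is nonnegative on squares, vanishes on multiples of $\|\xi\|^2-1$, and has $\mathsf E1=1$ (Lasserre, 2001). For each grid combination $z$ of $g_0$ and $g_1$, solve the semidefinite program
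$$
\min_{\mathsf E}\ \sum_P\mathsf E\big[\pi_P(z,\xi)^2\big], \tag{3}
$$
and add a top unit eigenvector of $\mathsf E[\xi\xi^T]$ to a list $\Lambda$. Unit vectors are considered up to sign.

**Lemma 3.3 (Creating $\Lambda$).** *If $g_0,g_1$ are good, the normal of every visible hyperplane is negligibly close to a member of $\Lambda$.*

### 3.3. Assembling A Simplex

There are exponentially many ways to divide $\Lambda$ among the components, and the face test lets us avoid trying them. Guess two sets $U_1,U_2$ of fewer than $m$ vectors from $\Lambda$, and a threshold. Accept $\xi\in\Lambda$ if $\tau$ is at most the threshold on each of
$$
\xi^\perp,\qquad U_1^\perp\cap\xi^\perp,\qquad U_2^\perp\cap\xi^\perp.
$$
Then guess a radius, and keep a maximal set of accepted vectors separated by that radius.

**Lemma 3.4 (Grouping).** *Let $g_0,g_1$ be good. There is $R=R(m)$ such that, for every $j$, some guesses give a set consisting of the normals of all but at most $R$ facets of $B_j$, with negligible errors, and at most $R$ other vectors.*

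The missing facets may be invisible, like the diagonal of a square. The next lemma recovers them for at least one component.

**Lemma 3.5 (Hidden facets).** *Every noticeable chain of length $s$ has a frame each of whose dual vectors is, up to negligible error, a moderate linear combination of the unit normals of at most $s$ visible hyperplanes.*

Accordingly, we guess at most $R$ vectors to delete and at most $R$ vectors to add, each added vector being a grid combination of at most $m$ members of $\Lambda$. For some guess we obtain all $d$ facet normals of one component. A matrix inversion then gives its vertices with negligible error.

### 3.4. Density Selection

The full algorithm is as follows.

1. Estimate the moments of $f*G_\sigma$, up to an order depending only on $m$, to within $\eta$.
2. Guess $\hat\sigma\in[0,2\kappa]$. Estimate the moments of $f$, and so of $\tilde f$, by using $\hat\sigma$ in the identity $\int pf=\int(e^{-\sigma^2\Delta/2}p)\,(f*G_\sigma)$.
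3. At most $m$ times, guess a simplex as in Sections 3.1–3.3, guess its weight, and subtract its contribution from the moments.
4. Normalize the weights and discard candidates outside $\mathbb M_{K,m}(2\kappa)$. Return the candidate $\hat f$ for which the moments of $\hat f*G_{\hat\sigma}$ are closest to the estimates in maximum norm.

**Theorem 3.6 (Polynomial Learnability of Noisy Mixtures of Simplices).** *For every $m$ there is a constant $C_m$ such that the problem of Section 2.1 can be solved with $(K\kappa/\varepsilon)^{C_m}\log(1/\delta)$ samples and time.*

**Corollary 3.7 (Recovery of the Vertices).** *Let $K\ge2$ and let all weights be at least $\varepsilon$. Suppose that vertices of different components are at least $\varepsilon$ apart, and that the same holds for their lifted facet hyperplanes. Then all vertices and weights can be estimated to within $\varepsilon$, up to relabeling, with $(K\kappa/\varepsilon)^{O_m(1)}\log(1/\delta)$ samples and time.*

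### 3.5. Denoising

The selection rule in Step 4 is justified by the following theorem.

**Theorem 3.8 (Recoverability of Mixtures from Additive Noise).** *For every $m$ there are $N=(2m)^{O(m)}$ and $C=C(m)$ with the following property. Let $f,g\in\mathbb M_{K,m}(\kappa)$ and $\sigma,\sigma'\in[0,\kappa]$, and suppose $\mathrm{TV}(f,g)\ge\varepsilon$ with $0<\varepsilon\le1/2$. Then $f*G_\sigma$ and $g*G_{\sigma'}$ differ by at least $(K\kappa/\varepsilon)^{-C}$ in some moment of order at most $N$.*

Without noise, a standard VC argument gives an inefficient learner that uses $\tilde O(mK^2/\varepsilon^2)$ samples. With noise, the exponent must depend on $m$, whatever the running time.

**Theorem 3.9 (Lower Bound).** *For every $m$ there is $c_m>0$ such that, for $\varepsilon\le c_m$, every learner with success probability $2/3$ needs at least*
$$
c_m\,(K\sigma^2/\varepsilon^2)^{2m-1}
$$
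*samples. This holds even if $\sigma$ is known and all components are translates of one known regular simplex with identity covariance, so that $\mathrm{SNR}=1/\sigma$.*

## 4. Conclusions

Mixtures of a fixed number of simplices are learnable in polynomial time under Gaussian noise, with no assumption on how the components meet. Although such a mixture has $m(K+1)$ vertices, it is annihilated by operators whose order and degree depend only on $m$. Our moment order is $(2m)^{O(m)}$ and our exponent is not explicit, while the lower bound is only linear in $m$. Closing this gap, and allowing non-uniform Dirichlet weights, remain open.

## A. Proof of Theorems

**Proof of Theorem 3.6.** Put $M=K\kappa/\varepsilon$ and $\beta=(2M)^{-C}/4$, with $C$ from Theorem 3.8. We claim that for some $\nu=\nu(m)$, the choice $\eta=M^{-\nu}\le\beta$ has the following property. Whenever Step 1 is accurate and $g_0,g_1$ are good, some candidate's noisy moments are within $\beta$ of the true ones.

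Suppose not, and take a counterexample for each large $\nu$. Along this sequence $\eta$ is negligible, so every moderate number is negligibly close to the grid. Discard the components of negligible weight, and guess $\hat\sigma\approx\sigma$. Step 2 then gives the moments of the remaining chain with negligible error.

By Lemmas 3.2–3.5, some guess recovers one component and its weight with negligible error. After subtracting it, we know the moments of a shorter chain with positive noticeable weights, again with negligible error. After at most $m$ rounds we have recovered every component that was not discarded. This candidate survives Step 4, and its noisy moments have negligible error. Since $\beta$ is noticeable, this is a contradiction, and the claim follows.

The selected candidate is therefore within $2\beta$ of the estimated moments, and within $3\beta$ of the true ones. Theorem 3.8, applied with $2\kappa$, gives $\mathrm{TV}(\hat f,f)<\varepsilon$.

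Each branch makes $O_m(1)$ guesses from sets of size $(d/\eta)^{O_m(1)}$ and solves that many problems of size $d^{O_m(1)}$. The monomials in Step 1 have variance $O_m(\kappa^{O_m(1)})$, so medians of means need $M^{O_m(1)}\log(1/\delta)$ samples. Finally, pool the candidates from $O(\log(1/\delta))$ independent pairs $g_0,g_1$, so that some pair is good with probability at least $1-\delta/2$. ∎

**Proof of Corollary 3.7.** Run the algorithm with TV accuracy $M^{-\nu}$ for a large $\nu=\nu(m)$. By the same argument by contradiction, it suffices to show that $\mathrm{TV}(f,\hat f)\approx0$ forces the parameters to agree up to negligible error.

The lifted difference is a negligible chain, so all its hyperplane jumps are negligible by Theorem C.5. The $md$ facets of $f$ are noticeably separated and visible, so each is a facet of a component of $\hat f$. There are at most $md$ of those, so this matching is a bijection.

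On each facet we obtain $c\mu_F\approx c'\mu_{F'}$ with $c$ noticeable. Comparing masses gives $c\approx c'$. A facet of $F$ that is not a facet of $F'$ would be visible in the negligible chain $\mu_F-\mu_{F'}$. Hence $F\approx F'$ by Lemma C.1(d).

Since $K\ge2$, any two facets of a component of $\hat f$ share a vertex. They are therefore matched with facets of the same component of $f$. Thus the components agree, and $c\approx c'$ shows that the weights agree. ∎

**Proof of Theorem 3.9.** Let $\mathcal S$ be the regular simplex and put $u=2\cdot4^m\varepsilon/K\le1/K$. Let $z$ be the translation that raises $\lfloor d/2\rfloor$ barycentric coordinates by $u/\lfloor d/2\rfloor$ and lowers as many others by the same amount. The uniform Dirichlet law has covariance $I/(d(d+1))$ on its tangent space, so
$$
\|z\|^2=\frac{2d(d+1)u^2}{\lfloor d/2\rfloor}=O_m(\varepsilon^2/K).
$$
Give $\mathcal S+iz$ the weight $4^{1-m}\binom{2m-1}{i}$ for $0\le i\le2m-1$. The even indices define a mixture $f_0$ and the odd indices a mixture $f_1$, each with $m$ components.

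By convexity, $\mathcal S\setminus(\mathcal S+z)$ meets no $\mathcal S+iz$ with $i\ge1$. Also, $\mathcal S\cap(\mathcal S+z)$ is a copy of $\mathcal S$ scaled by $1-u$. Hence
$$
\mathrm{TV}(f_0,f_1)\ge4^{1-m}\big(1-(1-u)^K\big)\ge4^{1-m}Ku/2=4\varepsilon .
$$

Put $a=\|z\|/\sigma$. If $a>1$, the claimed bound is at most $1$ for small $c_m$, so assume $a\le1$. By data processing, it suffices to compare the corresponding mixtures $p_0,p_1$ of the laws $\mathcal N(ia,1)$.

Let $\varphi$ be the standard normal density. Then $p_0\ge4^{1-m}\varphi$, and $p_0-p_1$ is a multiple of a finite difference of $\varphi$ of order $2m-1$. Thus
$$
|p_0(t)-p_1(t)|\le a^{2m-1}\sup_{0\le b\le2m}|\varphi^{(2m-1)}(t-b)|,
$$
which gives $\chi^2(p_1\|p_0)=O_m(a^{4m-2})$. A successful learner distinguishes $f_0$ from $f_1$, and so needs $\Omega_m(a^{2-4m})$ samples. ∎

## B. Proof of Lemmas

Lemma 3.1 is proved in Appendix C.

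**Proof of Lemma 3.2.** Let $\beta\approx0$ bound the operator-norm error of the estimated linear map. Take the singular vectors with singular values at most $\sqrt\beta$. An exact annihilator $P$ is within $\sqrt\beta\,\|P\|$ of $\mathcal A$. For each unit $P\in\mathcal A$, the moments of $Ph$ up to order $N'$ are negligible, so Lemma 3.1 gives the first implication.

If $L$ is a face of no frame, choose a witness $(v_{j,i_j},\ell_{j,i_j})$ in each frame by Lemma C.2. Then
$$
\pi_{P_{\mathbf i}}(x,\xi)=\prod_j\langle\ell_{j,i_j},x\rangle^m\langle v_{j,i_j},\xi\rangle \tag{4}
$$
is a product of linear forms that are noticeable on $L\times L^\perp$. Hence $\tau(L)$ is noticeable. ∎

**Proof of Lemma 3.3.** A visible hyperplane is negligibly close to an exact facet $H$ of some frame. Let $\xi_0$ be its unit normal, and let $z$ be a grid approximation of
$$
\langle\xi_0,g_0\rangle g_1-\langle\xi_0,g_1\rangle g_0\in H .
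$$
Since $\tau(H)\approx0$, the point mass at $\xi_0$ has negligible cost in (3). So does the computed solution $\mathsf E$. Pseudo-expectations are bounded by $1$ on monomials, so $\mathsf E[\pi_P(z,\xi)^2]\approx0$ for every moderate combination $P$ of the $P_{\mathbf i}$.

Let $u_1,\dots,u_m\in H$ be unit vectors, and expand $u_j=\sum_i\langle\ell_{j,i},u_j\rangle v_{j,i}$. If $H$ is a facet of $B_j$, the term of the opposite vertex is negligible. For every other term, $\langle\ell_{j,i},z\rangle$ is noticeable by (2). By (4), $\prod_j\langle u_j,\xi\rangle$ is therefore negligibly close to a moderate combination of the $\pi_{P_{\mathbf i}}(z,\xi)$.

Let $Y$ be the squared norm of the projection of $\xi$ onto $H$. Squaring, and summing with each $u_j$ running over an orthonormal basis of $H$, gives $\mathsf E[Y^m]\approx0$.

For $1\le i<m$ and real $t$, the polynomial $Y^{i-1}(Y-t)^2$ is a sum of squares. Hence $(\mathsf EY^i)^2\le\mathsf EY^{i-1}\,\mathsf EY^{i+1}$, and downward induction gives $\mathsf EY\approx0$. The matrix $\mathsf E[\xi\xi^T]$ is positive semidefinite with trace one, so it is negligibly close to $\xi_0\xi_0^T$. ∎

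**Proof of Lemma 3.4.** Take $j=1$. Let $v_i,\ell_i,H_i$ be the vertices, dual vectors and facets of $B_1$, and put $L_I=\bigcap_{i\in I}H_i$.

*Near and far frames.* Let $r_j$ be the number of indices $i$ for which $H_i$ is not a facet of $B_j$. Since indices are sequences, $r_j$ may be infinite. Put $t_0=0$ and $t_{l+1}=m(t_l+1)+8m^2$. One of the intervals $(t_l,t_{l+1}]$ with $0\le l<m$ contains none of $r_2,\dots,r_s$. Call $B_j$ *near* if $r_j\le t_l$, and *far* otherwise. A near frame has at most $t_l$ facets that are not facets of $B_1$.

For each frame that lies on the opposite side of some common facet from $B_1$, record the index of one such facet. Let $Z_0$ be the set of recorded indices. Let $Z$ consist of $Z_0$ and all $i$ for which $H_i$ fails to be a facet of some near frame. Then $|Z|\le m(t_l+1)$.

For each far frame, take $8m^2$ indices $i\notin Z$ for which $H_i$ is not one of its facets. Lemma C.2 gives a witness $(v,\ell)$ for $H_i$ in that frame. Since $\ell$ is noticeable on $H_i$, there is a *partner* $i'\ne i$ with $\langle\ell,v_{i'}\rangle$ noticeable. The same pair is a witness for $L_I$ whenever $i\in I$ and $i'\notin I$.

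For each far frame, draw two of its $8m^2$ indices independently, and put one in $I_1$ and the other in $I_2$. There are fewer than $4m^2$ ordered pairs of draws. For each pair, the second draw equals the first or its partner with probability at most $2/(8m^2)$. So we can choose the draws to be distinct and to avoid all their partners.

Let $Z'$ consist of $Z$, $I_1$, $I_2$ and these partners.

*True facets are accepted.* Let $I=\{i\}$ with $i\notin Z$, or let $I=I_b\cup\{i\}$ with $b\in\{1,2\}$ and $i\notin Z'$. We show that $L_I$ is visible.

Any frame with face $L_I$ has every $H_p$, $p\in I$, as a facet. This is clear in the first case. In the second, the witnesses exclude the far frames, and $I\cap Z=\emptyset$ handles the near ones.

Take $\xi=\sum_{p\in I}\lambda_p\ell_p$ with fixed $\lambda_p>0$. Each $v\in A_j$ is opposite to one $H_p$ and negligibly close to the others. Hence $\langle\xi,v\rangle\approx\lambda_p\langle\ell_p,v\rangle$ is noticeable, and the jump is defined.

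If $B_j$ contributes a negative coefficient, it lies opposite to $B_1$ across some common facet. For its recorded index $p\in Z_0$, the function $\ell_p$ is then bounded above by a negligible number on the vertices of $B_j$. Integrate the jump against
$$
\psi=\prod_{p\in Z_0}\min\{1,\max\{\ell_p,0\}\}.
$$
The negative terms contribute negligibly. Under $\mu_{F_1}$ the $\ell_p$ with $p\in Z_0$ are independent exponentials, so the term of $B_1$ contributes a noticeable positive amount. Thus $L_I$ is visible.

By Lemma 3.3 we can choose $U_b\subset\Lambda$ with $U_b^\perp\approx L_{I_b}$. For each $i\notin Z'$, take the member of $\Lambda$ nearest to the normal of $H_i$. By the worst-index principle, a single negligible threshold accepts all of these vectors.

*Few other vectors are accepted.* Let $W$ be spanned by the $\ell_i$ with $i\in I_1\cup I_2$, the dual vectors of their witnesses, and the normals of those facets of near frames that are not facets of $B_1$. Then $\dim W\le m(t_l+4)$.

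By Lemma 3.2, each accepted $\xi$ is negligibly close to a facet normal of some frame. At most $m\dim W$ such normals are negligibly close to $W$.

Suppose that an accepted $\xi$ is at noticeable distance from $W$. Then $L_{I_b}\cap\xi^\perp$ is a face of some $B_j$. Among the dual vectors of $B_j$ that vanish on this face, up to negligible error, take one, $\ell$, that is noticeable on $L_{I_b}$. Then $\xi$ is negligibly close to $L_{I_b}^\perp+\mathbb R\ell$.

If $B_j$ were far, we could take $\ell$ from its witness, and $\xi$ would be close to $W$. So $B_j$ is near. For the same reason, $\ell$ must be normal to some $H_{i_b}$ with $i_b\notin I_1\cup I_2$. Hence $\langle\xi,v_p\rangle\approx0$ unless $p$ lies in both $I_1\cup\{i_1\}$ and $I_2\cup\{i_2\}$. Since $I_1$ and $I_2$ are disjoint, $\xi$ is negligibly close to the normal of $H_{i_1}$.

The accepted vectors thus form clusters of negligible diameter, around facets of $B_1$ and at most $m\dim W$ other hyperplanes. The clusters are noticeably separated, so a suitable radius keeps one vector from each. Both $|Z'|$ and $m\dim W$ are bounded in terms of $m$. ∎

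**Proof of Lemma 3.5.** We use induction on $s$. If all frames agree up to negligible error, then $h\approx c\mu_B$ with $c$ noticeable, and every facet is visible.

Otherwise, Lemma C.4 gives a visible $H$ for which $J_Hh$ has length at most $s-1$. Let $L\subset H$ be a visible hyperplane of $J_Hh$. We claim that $L$ lies in a visible hyperplane $H'$ of $h$ that is noticeably different from $H$.

Orient the plane $L^\perp$. For each hyperplane $H'\supset L$, choose the unit normals of $H'$ in $V$ and of $L$ in $H'$ to form a positively oriented pair. A frame with face $L$ and remaining vertices $v,v'$ has two facets through $L$. For the facet $H'$ that omits $v$, it contributes to $J_LJ_{H'}h$ its measure on $L$ with coefficient $c_j/\det(v,v')$, where the determinant is that of the projections onto $L^\perp$. For the facet that omits $v'$, it contributes the negative of this.

Summing over the at most $2s$ facets through $L$, with negligibly close ones identified, gives
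$$
\sum_{H'}J_LJ_{H'}h\approx0 .
$$
The term of $H$ is noticeable, so some other term is noticeable. For that $H'$, the chain $J_{H'}h$ is noticeable by the last assertion of Theorem C.5. This proves the claim.

The normal of $L$ in $H$ is thus a moderate combination of the normals of $H$ and $H'$. Apply the induction hypothesis to $J_Hh$, obtaining a frame $F_j$ of $H$. Up to negligible error, each dual vector of $B_j$ is a moderate multiple of the normal of $H$, possibly plus a dual vector of $F_j$. So $1+(s-1)$ visible normals suffice. ∎

## C. Consistency Analysis

Let $\|h\|_*$ be the supremum of $\int\psi\,dh$ over $1$-Lipschitz functions with $|\psi|\le1$. Write $B\approx B'$ if the vertices can be matched with negligible errors.

**Lemma C.1.** *Let $B$ and $B'$ be frames.*

*(a) If $B\approx B'$, then $\|\mu_B-\mu_{B'}\|_*$ and all fixed-order moments of $\mu_B-\mu_{B'}$ are negligible.*

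*(b) A chain with $\|h\|_*\approx0$ is negligible. A negligible chain has negligible moments of every fixed order.*

*(c) If a polynomial $q$ is noticeable on the span of $B$, then $\int q^2\,d\mu_B$ is noticeable.*

*(d) If $B,B'$ span the same space and every facet of $B$ is a facet of $B'$, then $B\approx B'$.*

*Proof.* (a) Couple the two laws by using the same exponentials.

(b) By (1), every $u\in V$ satisfies
$$
D_u\mu_B=\sum_i\langle\ell_i,u\rangle\,\mu_{B\setminus\{v_i\}}. \tag{5}
$$
So the first derivatives of $h$ are measures of moderate mass. For Gaussian smoothing within $V$ at scale $t\le1$, this gives $\|h-h*G_t\|\le M^Ct$ with $C$ fixed. Also $\|h*G_t\|\le\|h\|_*/t$. Take $t=\|h\|_*^{1/2}$. The second assertion follows from Cauchy–Schwarz, since $|h|$ has moderate moments.

(c) In the coordinates $\ell_i$, products of Laguerre polynomials are orthonormal for $\mu_B$. At fixed degree, the change of basis from these products to monomials has moderate norm.

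(d) The facets of $B$ are noticeably separated, so matching each with the nearest facet of $B'$ is a bijection. The vertices are obtained from the normals by inverting a moderately conditioned matrix and rescaling. ∎

**Lemma C.2 (Witnesses).** *A subspace $L$ of codimension $r$ is not a face of $B$ if and only if $\mathrm{dist}(v_i,L)$ and $\ell_i|_L$ are both noticeable for some $i$. We call $(v_i,\ell_i)$ a witness.*

*Proof.* If $L$ is a face, one of the two is negligible for each $i$. Conversely, suppose that one of the two is negligible for each $i$. Let $\Pi$ project onto $L^\perp$, and put $t_i=\langle\ell_i,\Pi v_i\rangle$. Then $t_i\approx0$ if $\mathrm{dist}(v_i,L)\approx0$, and $t_i\approx1$ if $\ell_i|_L\approx0$.

Since $\sum_it_i=\operatorname{tr}\Pi=r$, the worst-index principle shows that exactly $r$ of the $t_i$ exceed $1/2$. All other vertices are negligibly close to $L$. ∎

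Write $\simeq$ for equality of all fixed-order moments up to negligible error.

**Lemma C.3 (Isolating a face).** *Let $h$ be a chain of length at most $s$, let $L$ have codimension $r$, and put $k'=(s+1)(a+sr(k+1))$. In each case below, there are a moderate operator $Q$ with coefficients of degree at most $k'$, and a moderate polynomial $q'$ of degree at most $k'$ that is noticeable on $L$, for which the stated relation holds.*

*(i) If $r=1$, $a=0$, and $q$ is a moderate noticeable polynomial of degree at most $k$, then*
$$
Q(qh)\simeq q'\,J_Lh .
$$

*(ii) If $P$ is a moderate operator of type $(a,k)$, then*
$$
QPh\simeq q'\,\pi_P(\cdot,\xi)\,J_{L,\xi}h .
$$
*Here $\xi\in L^\perp$ is any moderate vector that has a noticeable inner product with each of at most $sr$ vectors. These vectors depend only on $h$ and $L$, and are at noticeable distance from $L$.*

*Proof.* Let $\Gamma$ be the set of $j$ for which $L$ is a face of $B_j$. If $\Gamma$ is empty, take $Q=0$ and $q'=1$. Otherwise, snap these frames to $L$, so that $B_j=F_j\sqcup A_j$. For $j\notin\Gamma$, choose a witness $(v^{(j)},\ell^{(j)})$ and put $A_j=\{v^{(j)}\}$. The vectors in (ii) are those of $\bigcup_jA_j$. Define
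$$
\mathcal D=\prod_j\prod_{v\in A_j}D_v^{\,k+1},\qquad q_*=\prod_{j\notin\Gamma}\big(\ell^{(j)}\big)^{a+b},
$$
where $b\le sr(k+1)$ is the order of $\mathcal D$. Then $\pi_{\mathcal D}(\xi)$ is noticeable, and $q_*$ is noticeable on $L$.

If a measure $\rho$ is supported on $\xi^\perp$ and an operator $T$ has order at most $t$, the Leibniz rule gives
$$
\langle\xi,x\rangle^t\,T\rho=(-1)^t\,t!\,\pi_T(\cdot,\xi)\,\rho,\qquad\langle\xi,x\rangle^{t+1}\,T\rho=0. \tag{6}
$$

(ii) Moving $D_v^{k+1}$ past a coefficient of degree at most $k$ leaves at least one factor $D_v$. So for each $j$ we can write $\mathcal DP=T_j\prod_{v\in A_j}D_v$, where $T_j$ has order at most $a+b-|A_j|$ and symbol
$$
\pi_{T_j}=\frac{\pi_{\mathcal D}\,\pi_P}{\prod_{v\in A_j}\langle\xi,v\rangle}.
$$
By (1), $\mathcal DP\mu_{B_j}=T_j\mu_{B_j\setminus A_j}$. For $j\notin\Gamma$, multiplication by $q_*$ annihilates this term, by (6) applied with $\ell^{(j)}$. With $t=a+b-r$, equation (6) therefore gives
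$$
q_*\langle\xi,x\rangle^t\,\mathcal DPh=(-1)^t\,t!\,\pi_{\mathcal D}(\xi)\;q_*\,\pi_P(\cdot,\xi)\,J_{L,\xi}h .
$$
Divide by the noticeable constant and take $q'=q_*$.

(i) Here $q$ may vanish on $L$. Let $\xi$ be the unit normal, and write $q=\sum_i\langle\xi,x\rangle^iq_i$ with polynomials $q_i$ on $L$. Let $p$ be the first index with $q_p$ noticeable, and drop the earlier terms.

The frames outside $\Gamma$ are annihilated as before. For $j\in\Gamma$ with $A_j=\{v\}$, iterating (1) gives
$$
D_v^{k+1}(q\mu_{B_j})=\sum_{i=0}^kD_v^{k-i}\big((\partial_v^iq)\,\mu_{F_j}\big).
$$
On $L$ we have $\partial_v^iq=0$ for $i<p$, and $\partial_v^pq=p!\,\langle\xi,v\rangle^pq_p$. So $\mathcal D(q\mu_{B_j})$ is an operator of order $t=b-1-p$ applied to $\mu_{F_j}$. Its symbol at $\xi$, restricted to $L$, is $p!\,\pi_{\mathcal D}(\xi)\,q_p/\langle\xi,v\rangle$. Apply (6) as above and take $q'=q_*q_p$. ∎

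**Lemma C.4 (An unshared visible facet).** *Let $h$ be a noticeable chain whose frames do not all agree up to negligible error. Then some visible hyperplane fails to be a facet of at least one frame.*

*Proof.* By Lemma C.1(d), some facet of $B_1$ is not common to all frames. Let $u$ be the vertex of $B_1$ opposite to it. Every common facet is another facet of $B_1$, and so passes negligibly close to $u$. By (5),
$$
D_uh=\sum_{j,i}c_j\langle\ell_{j,i},u\rangle\,\mu_{B_j\setminus\{v_{j,i}\}} .
$$
Let $H$ be a hyperplane with unit normal $\xi$. The terms whose facets are negligibly close to $H$ have $\ell_{j,i}\approx\xi/\langle\xi,v_{j,i}\rangle$. They therefore sum to $\langle\xi,u\rangle J_Hh$, up to an error that is negligible in $\|\cdot\|_*$. If the lemma fails, this sum is negligible for every $H$.

To add up these contributions, choose a noticeable $\rho>0$ such that distinct facets of a single frame are more than $s\rho$ apart. Join two facets when their distance is at most $\rho$. A connected set of $s+1$ facets would contain two from one frame within distance $s\rho$. Hence each connected component has at most $s$ facets.

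Each component is a union of at most $s$ of the groups considered above, so its sum is negligible. The components form a sequence of finite sets of moderate size, so the worst-index principle gives $\|D_uh\|_*\approx0$.

Finally, $h=\mu_{\{u\}}*D_uh$, and convolution with a probability measure does not increase $\|\cdot\|_*$. By Lemma C.1(b), $h$ is negligible, which is a contradiction. ∎

**Theorem C.5 (Chains are detected by low-order moments).** *For fixed $s,k$ there is $N(s,k)=(k+1)(2s)^{O(s)}$ with the following property. Let $h$ be a noticeable chain of length at most $s$ on $V$, and let $q$ be a moderate noticeable polynomial on $V$ of degree at most $k$. Then $qh$ has a noticeable moment of order at most $N(s,k)$.*

*Moreover, every chain with a visible hyperplane is noticeable.*

*Proof.* Put $N(1,k)=2k$ and $N(s,k)=k'+N(s-1,k')$, where $k'=s(s+1)(k+1)$. We use induction on $s$.

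If all frames agree up to negligible error, then $h\approx c\mu_B$ with $c$ noticeable. By Lemma C.1(c), $\int q\,d(qh)$ is noticeable. This includes the case $s=1$.

Otherwise, take $H$ from Lemma C.4. The chain $J_Hh$ is noticeable and has length at most $s-1$. Lemma C.3(i) gives $Q(qh)\simeq q'J_Hh$. By induction, the right side has a noticeable moment of order at most $N(s-1,k')$. The same moment of the left side is a moderate combination of moments of $qh$ of order at most $N(s,k)$, so one of those is noticeable.

For the last assertion, apply Lemma C.3(i) with $q=1$, and apply the first assertion to $J_Hh$. This shows that $h$ has a noticeable moment. By Lemma C.1(b), $h$ is noticeable. ∎

**Proof of Lemma 3.1.** Take $k'$ from Lemma C.3 and put $N'=k'+N(s,k+k')$. Let $\xi=\sum t_i\xi_i$ be as in the definition of visibility.

For each vector $v$ in Lemma C.3(ii), the fixed $t$ with $\langle\xi,v\rangle\approx0$ form a proper linear subspace. Take a positive $t$ outside these finitely many subspaces. Then $q'\pi_P(\cdot,\xi)J_{L,\xi}h$ has negligible moments up to order $N(s,k+k')$.

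The jump is noticeable, so Theorem C.5 shows that $q'\pi_P(\cdot,\xi)$ is negligible on $L$. Since $q'$ is noticeable there, $\pi_P(\cdot,\xi)$ is negligible on $L$. This holds for a nonempty open set of fixed $t$. Polynomial interpolation in $t$, at finitely many fixed points, completes the proof. ∎

**Proof of Theorem 3.8.** Put $M=K\kappa/\varepsilon$. If no $C$ works, there is a sequence of instances in which the noisy moments up to order $N$ differ negligibly, while $\mathrm{TV}(f,g)\ge1/M$.

Put $\lambda=\sigma'^2-\sigma^2$. On polynomials of fixed degree, $e^{\pm\sigma^2\Delta/2}$ has moderate norm. So every moderate $p$ of degree at most $N$ satisfies
$$
\int pf\approx\int\big(e^{\lambda\Delta/2}p\big)\,g. \tag{7}
$$
We first show that $\lambda\approx0$.

The chain $\tilde g$ has a visible facet $H$, by Lemma C.4 or because all its frames agree. Scale its normal to the form $\xi=(\theta,\xi_d)$ with $\|\theta\|=1$. This vector is moderate, because $H$ passes through a moderate vertex.

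Consider a component of $f$, with vertices $v_i\in\mathbb R^K$ and barycentric coordinates $\ell_i$. Put $\alpha_i=\langle\theta,\nabla\ell_i\rangle$ and $\beta_i=\langle\theta,v_i\rangle$. Then $\sum\alpha_i=0$ and $\sum\alpha_i\beta_i=1$. Choose $a$ with $\alpha_a$ noticeable. Since $\sum_i\alpha_i(\beta_i-\beta_a)=1$, we can then choose $b$ with $\alpha_b(\beta_b-\beta_a)$ noticeable.

The derivative of this component along $v_a-v_b$ is a measure supported on $\{\ell_a\ell_b=0\}$. Making this choice in each component, we find that
$$
P=\prod_j(\ell_{j,a_j}\ell_{j,b_j})^m\ \prod_j\partial_{v_{j,a_j}-v_{j,b_j}}
$$
annihilates $f$.

Write $u$ for the variable in $\mathbb R^K$. We have $e^{\lambda\Delta/2}\,u\,e^{-\lambda\Delta/2}=u+\lambda\nabla$. Let $P_\lambda$ be obtained from $P$ by replacing $u$ with $u-\lambda\nabla$. By (7), $P_\lambda g$ has negligible moments up to order $N-2m^2$.

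The operator $P_\lambda$ has order at most $2m^2+m$. Its symbol of that order, evaluated at $\theta$, is $\gamma\lambda^{2m^2}$. Here $\gamma$ is the product over the components of $(\alpha_a\alpha_b)^m(\beta_a-\beta_b)$, which is noticeable.

Lift $P_\lambda$ by substituting $u_i\mapsto x_i/x_d$ and $\partial_{u_i}\mapsto x_d\partial_{x_i}$, and multiplying by $x_d^{2m^2}$. The result $\tilde P$ is a moderate operator of type $(2m^2+m,\,4m^2+m)$. Conditioning on $x_d$ shows that $\tilde P\tilde g$ has negligible moments up to order $N-2m^2$. Moreover,
$$
\pi_{\tilde P}(x,\xi)=\gamma\,\lambda^{2m^2}x_d^{\,4m^2+m}.
$$
For a suitable $N=(2m)^{O(m)}$, Lemma 3.1 shows that this is negligible on $H$. Since $x_d$ is noticeable on $H$, we conclude that $\lambda\approx0$.

Now (7) shows that the chain $\tilde f-\tilde g$, of length at most $2m$, has negligible moments up to order $N$. Taking also $N\ge N(2m,0)$, Theorem C.5 shows that this chain is negligible. This contradicts $\mathrm{TV}(f,g)\ge1/M$. ∎
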